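\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{On bounded submartingales with several parameters, Carleson's counterexample and Journ\'e's lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the increasing part $Y$ of the Doob decomposition of a process $0\le X\le 1$ indexed by $\{0,\dots,n\}^d$, for commuting filtrations. If all mixed differences of $X$ have nonnegative conditional means, then for convex nondecreasing $f$ the least upper bound of $Ef(Y)$, over all $X$ and $n$, is $\int_0^\infty f(t^d/d!)e^{-t}dt$. If this is assumed only for the difference of order $d$, the largest value of $EY^m$, for fixed $m\ge1$, has order $(\log n)^{(m-1)\lfloor d/2\rfloor}$. On $n$ scales, testing Carleson's condition on rectangles instead of open sets loses, in the worst case, a factor of order exactly $(\log n)^{\lfloor d/2\rfloor}$. For $d=2$ we also prove a sharp version of Journ\'e's lemma. It shows that R.~Fefferman's rectangle atom criterion for boundedness from the product space $H^1$ to $L^1$ holds with decay $O((\log\log\gamma)^{-1/2})$ in place of $\gamma^{-\delta}$. Among regular rates of decay this condition is also necessary.
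\end{abstract}

{\bf 1. Introduction.} Consider a probability space with $d$ complete filtrations $({\cal F}^s_i)_{i\ge0}$, $s=1,\dots,d$, whose conditional expectations $E^s_i$ commute. This is condition (F4) of \cite{CW}, and it is assumed throughout. For $k=(k_1,\dots,k_d)$, the operator $E_k=E^1_{k_1}\cdots E^d_{k_d}$ is the conditional expectation given ${\cal F}_k=\bigcap_s{\cal F}^s_{k_s}$. The basic case is a product of $d$ filtered spaces, where ${\cal F}^s_i$ contains the first $i$ steps of factor $s$ and the whole of the other factors. In the {\it dyadic case} each factor is $[0,1)$, filtered by its binary digits.

Let $X=(X_k)$, $k\in\{0,\dots,n\}^d$, be adapted, with $0\le X_k\le1$. Put $\Delta_sX_k=X_{k+e_s}-X_k$, where $e_s$ is the unit vector in direction $s$, and
\[
D_\alpha X_k=E_k\Big(\prod_{s\in\alpha}\Delta_s\Big)X_k,\quad \alpha\subset\{1,\dots,d\},\qquad D=D_{\{1,\dots,d\}}.
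\]
The Doob decomposition of $X$ is
\begin{equation}
X_k=Y_k+M_k,\qquad Y_k=\sum_{l<k}DX_l,\qquad DM=0. \label{doob}
\end{equation}
Inequalities between multi-indices are meant in every coordinate. We write $Y=Y_{(n,\dots,n)}$.

There are two natural classes for which $Y_k$ increases. Denote by $W_n$ the class of {\it weak submartingales}, those $X$ with $DX\ge0$. Denote by $G_n$ the smaller class with $D_\alpha X\ge0$ for every $\alpha$. We call its members {\it complete submartingales}. For $d=1$ both are the class of submartingales with values in $[0,1]$.

The class $W_n$ has a familiar description. An adapted array $a_k\ge0$, $k\in\{0,\dots,n-1\}^d$, satisfies the {\it box condition} if
\begin{equation}
Z_k:=E_k\sum_{l\ge k}a_l\le1\quad\hbox{for all }k. \label{box}
\end{equation}
If $X\in W_n$, then $a=2^{1-d}DX$ satisfies (\ref{box}), because the sum of the mixed differences telescopes to an alternating sum of $2^d$ values of $X$. Conversely, $DZ=(-1)^da$. So under (\ref{box}) either $Z$ or $1-Z$ belongs to $W_n$ and has $Y=\sum_ka_k$.

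Here is Carleson's counterexample \cite{C}, in the form given by Tao \cite{T}, written in this language. Let $d=2$, let $x_1,x_2,\dots$ and $y_1,y_2,\dots$ be the binary digits of the two coordinates, and let $\theta$ be the shift of digits. For $n=1$ take $a_{00}=1$. From an array of size $n$ build one of size $2n$ by
\[
a'_{n+i,j}(x,y)=x_n\,a_{ij}(\theta^nx,y),\qquad a'_{i,n+j}(x,y)=y_n\,a_{ij}(x,\theta^ny),
\]
for $0\le i,j<n$, the other entries being zero. If $i\ge n$ or $j\ge n$, at most one of the two copies contributes to $Z'_{ij}$. Otherwise $Z'_{ij}=(Z_{0j}+Z_{i0})/2$. Thus (\ref{box}) is preserved.

The two copies use disjoint sets of digits. Hence for $n=2^r$ the sum $Y$ is distributed as generation $r$ of a critical branching process, and $\pi_r=P(Y>0)$ satisfies $\pi_{r+1}=\pi_r-\pi_r^2/4$. This gives $1/\pi_{r+1}\ge1/\pi_r+1/4$, so that
\begin{equation}
EY=1,\qquad P(Y>0)\le\frac4{r+4}. \label{ex}
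\end{equation}
In particular, for $d\ge2$ the variables $Y$ arising from bounded weak submartingales are not uniformly integrable.

One is led to ask for the size of
\[
c_n(f)=\sup_{X\in G_n}Ef(Y),\qquad c(f)=\lim_nc_n(f),\qquad \bar c_n(f)=\sup_{X\in W_n}Ef(Y).
\]
The suprema run over the filtrations as well, and they are nondecreasing in $n$. For $d=1$ this question was studied by Galtchouk and Sonin \cite{GS}. They found $c(e^{\lambda x})=1/(1-\lambda)$ for $0<\lambda<1$, recovered the bound $c(x^m)\le m^m$ of \cite{LLP}, and asked for exact values for other $f$. These two estimates are also the main tools below. Our results are the following three theorems.\medskip

{\bf Theorem 1.} {\it For every $d\ge1$ and every convex nondecreasing function $f$ on $[0,\infty)$,
\begin{equation}
c(f)=\int_0^\infty f(t^d/d!)\,e^{-t}\,dt. \label{law}
\end{equation}
In particular $c(x^m)=\Gamma(md+1)/(d!)^m$ for $m\ge1$. For $\lambda>0$, the value $c(\exp(\lambda x^{1/d}))$ is finite if and only if $\lambda<(d!)^{1/d}$.}\medskip

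{\bf Theorem 2.} {\it Let $n\ge2$ and $h=\lfloor d/2\rfloor$.

(a) If $a$ satisfies the box condition (\ref{box}), then for all events $A_k\in{\cal F}_k$
\begin{equation}
\sum_kE(a_k;A_k)\le C_d(\log n)^h\,P\Big(\bigcup_kA_k\Big). \label{carl}
\end{equation}
The order $(\log n)^h$ cannot be improved, even in the dyadic case.

(b) For every $m\ge1$, with constants depending only on $d$ and $m$,}
\[
\bar c_n(x^m)\asymp(\log n)^{(m-1)h}.
\]

{\bf Remark 1.} In the dyadic case the atoms of ${\cal F}_k$ are dyadic rectangles $R$. Give them the weights $\mu_R=\int_Ra_k$, and write
\[
\mu[U]=\sum_{R\subset U}\mu_R .
\]
Then (\ref{box}) says that $\mu[Q]\le|Q|$ for dyadic rectangles $Q$, and (\ref{carl}) says that $\mu[U]\le C_d(\log n)^h|U|$ for all measurable sets $U$. Take for $\mu_R$ the squared Haar coefficients of a function with $n$ scales in each variable. We find that the largest ratio of the dyadic product BMO norm to the rectangular one has order $(\log n)^{h/2}$. Thus Carleson's example is optimal, and the order is the same for three parameters as for two.\medskip

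The last theorem has no restriction on the number of scales. A {\it rectangle atom} on a rectangle $R\subset\mathbb R^2$ with sides parallel to the axes is a function $\phi$ supported in $R$, with $\|\phi\|_2\le|R|^{-1/2}$ and with zero integral along almost every horizontal and vertical line. Let $\gamma R$ be the concentric dilate of $R$, and let $H^1=H^1(\mathbb R\times\mathbb R)$ be the product Hardy space \cite{CF}. By Carleson's example, rectangle atoms do not give an atomic decomposition of $H^1$. Suppose, however, that $T$ is a bounded linear operator on $L^2(\mathbb R^2)$ and
\begin{equation}
\int_{\mathbb R^2\setminus\gamma R}|T\phi|\le\omega(\gamma)\quad\hbox{for all }\gamma\ge2,\hbox{ all }R\hbox{ and all atoms }\phi\hbox{ on }R. \label{decay}
\end{equation}
R.~Fefferman \cite{F} proved that if $\omega(\gamma)=C\gamma^{-\delta}$ with $\delta>0$, then
\begin{equation}
\|TF\|_1\le C\|F\|_{H^1},\qquad F\in H^1\cap L^2. \label{h1}
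\end{equation}
His proof rests on Journ\'e's covering lemma \cite{J1}; see \cite{CLMP} for a survey. That argument also allows Dini-type rates, which include sufficiently large negative powers of $\log\gamma$.\medskip

{\bf Theorem 3.} {\it Let $\omega$ be positive and nonincreasing on $[2,\infty)$.

(a) If
\begin{equation}
\omega(\gamma)=O\big((\log\log\gamma)^{-1/2}\big),\qquad\gamma\to\infty, \label{loglog}
\end{equation}
then every bounded linear operator on $L^2(\mathbb R^2)$ satisfying (\ref{decay}) satisfies (\ref{h1}).

(b) If $\gamma\omega(\gamma)$ is nondecreasing and (\ref{loglog}) fails, then some bounded linear operator on $L^2(\mathbb R^2)$ satisfies (\ref{decay}) but not (\ref{h1}).}\medskip

{\bf Remark 2.} For $d=1$, Theorem 1 is classical in substance; compare the energy inequalities in \cite[Ch.~VI]{DM}. Its upper bound for $d>1$ is obtained by iteration, as are the maximal inequalities of \cite{JMZ} and \cite{Ca}. The new point is that iteration loses nothing. Products of one-parameter examples do not show this: they give at most $EY^2=2^d$, while $c(x^2)=\binom{2d}{d}$. The lower bounds in Theorems 2 and 3 are derived from Carleson's example. To our knowledge the matching upper bounds are new. The opposite problem, in which a multiparameter square function is bounded and the function itself is estimated, is treated in \cite{LPW}.\medskip

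The proofs rest on three ideas, which we label A, B and C.\medskip

{\bf A.} For a complete submartingale, $Y$ arises from the terminal value of $X$ by $d$ successive one-parameter compensations. All of them can be made nearly extremal at once on a thin hyperbolic region. Copies of this region then exhaust the probability space, as in H.~Bohr's construction (see \cite{S}).\medskip

{\bf B.} Of any two multi-indices, one dominates the other in at least $d-h$ coordinates. In the expansion of $EY^2$ these coordinates are handled by conditioning. Each of the other $h$ coordinates costs one use of the $m^m$ estimate, with $m$ close to $\log n$.\medskip

{\bf C.} With infinitely many scales, the role of $n$ passes to the depth $q$ of a rectangle inside an enlargement of the given set. The exponential estimate turns a box bound $1/\log(q+2)$ into a probability of order $(q+2)^{-4}$, which can be summed over $q$.\medskip

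Section 2 collects the one-parameter estimates. Theorems 1 and 2 are proved in Sections 3 and 4. Section 5 gives the sharp version of Journ\'e's lemma, and Section 6 deduces Theorem 3 from it. Section 7 lists some remaining questions.\bigskip

{\bf 2. Three estimates with one parameter.}\medskip

For a random variable $\xi\ge0$ and an integrable function $g\ge0$ on $(0,1)$, write $\xi\prec g$ if $E(\xi;A)\le\int_0^{P(A)}g$ for every event $A$. The choice $A=\{\xi>c\}$ gives $E(\xi-c)_+\le\int_0^1(g-c)_+$. A convex nondecreasing $f$ is the sum of $f(0)$ and a positive mixture of the functions $(x-c)_+$, $c\ge0$. Therefore
\begin{equation}
\xi\prec g\quad\hbox{implies}\quad Ef(\xi)\le\int_0^1f(g(t))\,dt. \label{order}
\end{equation}
Put ${\cal H}g(t)=\int_t^1g(s)\,ds/s$. The next lemma is known in substance \cite{LLP,DM,GS}. We include its short proof.\medskip

{\bf Lemma 1.} {\it Let $u_0,\dots,u_{n-1}\ge0$ be bounded and adapted to a filtration with conditional expectations $E_i$. Put $S=\sum_iu_i$ and $z_i=E_i\sum_{j\ge i}u_j$.

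a) For $p>1$, $ES^p\le p^pE\max_iz_i^p$.

b) Suppose that $u_i=E_i(x_{i+1}-x_i)$ for a bounded adapted sequence $x_i\ge0$, and that $x_n\prec g$. Then $S\prec{\cal H}g$.

c) If all $z_i\le B$ for a constant $B>0$, then $Ee^{S/(2B)}\le2$.}\medskip

Proof. a) Let $S_i=u_0+\dots+u_i$ and $S_{-1}=0$. Then
\[
S^p\le p\sum_iS_i^{p-1}u_i=p\sum_j(S_j^{p-1}-S_{j-1}^{p-1})\sum_{i\ge j}u_i .
\]
Conditioning term $j$ at time $j$ gives $ES^p\le pE(S^{p-1}\max_jz_j)$. Now apply H\"older's inequality.

b) Let $P(A)=t$ and $\xi_i=\max_{j\le i}E_j1_A$. Since $\xi_i$ increases and $x_i\ge0$, summation by parts gives
\[
E(S;A)=\sum_iE(u_iE_i1_A)\le\sum_iE\,\xi_i(x_{i+1}-x_i)\le E(\xi_{n-1}x_n).
\]
By Doob's inequality $P(\xi_{n-1}>\lambda)\le\min(1,t/\lambda)$. Hence
\[
E(\xi_{n-1}x_n)=\int_0^1E(x_n;\xi_{n-1}>\lambda)\,d\lambda\le\int_0^1g(s)\min(1,t/s)\,ds=\int_0^t{\cal H}g .
\]

c) Apply b) to $u_i/B$, with $x_i=1-z_i/B$, $z_n=0$ and $g=1$. We get $S/B\prec\log(1/t)$, and (\ref{order}) gives the bound $\int_0^1t^{-1/2}dt=2$. $\Box$\bigskip

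{\bf 3. Complete submartingales. The proof of formula (\ref{law}).}\medskip

{\it The upper bound.} Let $X\in G_n$. For $0\le r\le d$ put
\[
Y^{(r)}=\sum_{k_1,\dots,k_r<n}D_{\{1,\dots,r\}}X_{(k_1,\dots,k_r,n,\dots,n)} .
\]
Thus $Y^{(0)}=X_{(n,\dots,n)}\prec1$ and $Y^{(d)}=Y$. For $r\ge1$ the sequence
\[
x_i=\sum_{k_1,\dots,k_{r-1}<n}D_{\{1,\dots,r-1\}}X_{(k_1,\dots,k_{r-1},i,n,\dots,n)}
\]
is nonnegative and adapted to $({\cal F}^r_i)$, and $x_n=Y^{(r-1)}$. Since $E^r_{k_r}E_{k+e_r}=E_k$, its conditional increments are sums of terms $D_{\{1,\dots,r\}}X$. They are nonnegative and add up to $Y^{(r)}$. Applying Lemma 1b) $d$ times, we obtain
\[
Y\prec{\cal H}^d1(t)=\frac{(\log(1/t))^d}{d!}.
\]
By (\ref{order}), $c(f)$ is at most the integral in (\ref{law}).\medskip

{\it The lower bound.} Let $b_l\ge0$, $l\in\{0,\dots,n-1\}^d$, be random variables, not necessarily adapted, with $\sum_lb_l\le1$. All mixed differences of $\sum_{l<k}b_l$ are nonnegative. Hence
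\begin{equation}
X_k=E_k\sum_{l<k}b_l\quad\hbox{belongs to }G_n,\qquad Y=\sum_lE_lb_l. \label{raw}
\end{equation}

Fix $0<\varepsilon<1$ and an integer $N\ge1$. Let $\tau=(\tau_1,\dots,\tau_d)$ have independent coordinates with $P(\tau_s\ge i)=(1-\varepsilon)^i$, $i=0,1,\dots$ Let factor $s$ reveal $\min(\tau_s,i)$ at time $i\le2N$. Write $|l|=l_1+\dots+l_d$, and call the event $A=\{N\le|\tau|<2N\}$ a success.

Put $b_l=1_{A\cap\{\tau=l\}}$. For $N\le|l|<2N$ we have $E_lb_l=\varepsilon^d1_{\{\tau\ge l\}}$. So on $A$
\[
\eta:=\sum_lE_lb_l=\varepsilon^d\,\#\{l:0\le l\le\tau,\ |l|\ge N\}.
\]
Let $K=|\tau|-N$. If $\min_s\tau_s\ge K$, the number of points here is $\binom{K+d}{d}\ge K^d/d!$. Further,
\[
P(K=j)=\binom{N+j+d-1}{d-1}\varepsilon^d(1-\varepsilon)^{N+j},
\]
and given $K$ the vector $\tau$ is uniform on a discrete simplex. Therefore, conditionally on $A$ and as $N\to\infty$, the law of $K$ tends to that of $\tau_1$, and $\min_s\tau_s\to\infty$ in probability. By Fatou's lemma,
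\begin{equation}
\liminf_{N\to\infty}E(f(\eta)\mid A)\ge Ef\big((\varepsilon\tau_1)^d/d!\big). \label{cond}
\end{equation}

It remains to make success likely. Run $L$ independent trials, numbered $r=0,\dots,L-1$. In each factor, trial $r$ is observed between the times $2Nr$ and $2N(r+1)$. Shift its array $b$ by $(2Nr,\dots,2Nr)$, and multiply it by the indicator that all earlier trials failed. This indicator is ${\cal F}_{(2Nr,\dots,2Nr)}$-measurable.

The combined array has sum at most $1$. In (\ref{raw}), $Y$ is at least the variable $\eta$ of the first successful trial. Thus
\[
c_{2NL}(f)\ge(1-\delta)E(f(\eta)\mid A)+\delta f(0),\qquad\delta=(1-P(A))^L .
\]
Let $L\to\infty$, then use (\ref{cond}), and finally let $\varepsilon\to0$. Since $\varepsilon\tau_1$ tends in law to a standard exponential variable, Fatou's lemma gives the lower bound in (\ref{law}).

The value of $c(x^m)$ follows at once. The function $\exp(\lambda x^{1/d})$ differs from a convex nondecreasing function by a bounded one, which gives the last assertion of Theorem 1. $\Box$\bigskip

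{\bf 4. From the box condition (\ref{box}) to the Carleson condition (\ref{carl}).}\medskip

{\bf Lemma 2.} {\it Let $n\ge2$, let $a$ satisfy (\ref{box}), and put $Y=\sum_ka_k$. Then}
\[
EY^2\le C_d(\log n)^h\,EY .
\]

Proof. All variables are bounded, since $a_k\le Z_k\le1$. For $\beta\subset\{1,\dots,d\}$ let $l_\beta=(l_s)_{s\in\beta}$. For $j\in\{0,\dots,n-1\}^\beta$ put
\[
E^\beta_j=\prod_{s\in\beta}E^s_{j_s},\qquad V^\beta_j=E^\beta_j\sum_{l:\ l_\beta\ge j}a_l,\qquad V^\beta=\max_jV^\beta_j .
\]
For any $k$ and $l$ there is a set $\beta$ of $d-h$ coordinates such that $l_\beta\ge k_\beta$ or $k_\beta\ge l_\beta$. Also $E^\beta_{k_\beta}a_k=a_k$. Consequently
\begin{equation}
EY^2\le2\sum_{\#\beta=d-h}\ \sum_kE\big(a_kV^\beta_{k_\beta}\big)\le2\sum_{\#\beta=d-h}E(YV^\beta). \label{pairs}
\end{equation}

Take any $\beta$, any $s\notin\beta$ and any $j$, and set
\[
u_i=E^\beta_j\sum_{l:\ l_s=i,\ l_\beta\ge j}a_l .
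\]
Because the conditional expectations commute, $u_i$ is ${\cal F}^s_i$-measurable. In the notation of Lemma 1 we have $S=V^\beta_j$ and $z_i=V^{\beta\cup\{s\}}_{(j,i)}$. Lemma 1a) therefore gives, for $p>1$,
\[
\sum_jE(V^\beta_j)^p\le p^p\sum_{j,i}E\big(V^{\beta\cup\{s\}}_{(j,i)}\big)^p .
\]
Start with $\#\beta=d-h$ and add the $h$ missing coordinates one at a time. The last array obtained is $Z$, and $EZ_k^p\le EZ_k\le EY$. Hence
\[
E(V^\beta)^p\le p^{ph}n^d\,EY .
\]

Choose $p=2+\log n$, so that $n^{d/p}\le e^d$. H\"older's inequality gives
\[
\|Y\|_{p/(p-1)}\le(EY)^{1-2/p}(EY^2)^{1/p}.
\]
So (\ref{pairs}) yields
\[
EY^2\le2^{d+1}e^dp^h\,(EY)^{1-1/p}(EY^2)^{1/p}.
\]
We may assume $EY>0$. Then $EY^2/EY\le(2^{d+1}e^dp^h)^{p/(p-1)}$. Since $p/(p-1)\le2$ and $p^{1/(p-1)}\le e$, this is at most $(2^{d+1}e^d)^2e^hp^h$. $\Box$\medskip

Proof of Theorem 2. {\it The upper bounds.} The array $a_k1_{A_k}$ also satisfies (\ref{box}), and its sum $Y'$ vanishes outside $A=\bigcup_kA_k$. By the Cauchy--Schwarz inequality and Lemma 2,
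\[
(EY')^2\le P(A)\,E(Y')^2\le C_d(\log n)^hP(A)\,EY'.
\]
This is (\ref{carl}).

For (b), let $a$ satisfy (\ref{box}), and let $Y=\sum_ka_k$, so that $EY\le1$. The case $m=1$ is clear. For $m>1$ put $m'=m/(m-1)$, $\xi=Y^{m-1}$ and $K=C_d(\log n)^h$. Apply (\ref{carl}) to the events $\{(E_k\xi)^{m'}>t\}$, integrate over $t$, and use Doob's inequality once in each direction. This gives
\[
\sum_kE\,a_k(E_k\xi)^{m'}\le K\,E\max_k(E_k\xi)^{m'}\le Km^{dm'}EY^m .
\]
By H\"older's inequality,
\[
EY^m=\sum_kE(a_kE_k\xi)\le(EY)^{1/m}\big(Km^{dm'}EY^m\big)^{1/m'}.
\]
Thus $EY^m\le m^{dm}K^{m-1}$. It remains to take $a=2^{1-d}DX$ for $X\in W_n$.

{\it The lower bounds.} Let $r=\lfloor\log_2n\rfloor$. Place a copy of the example (\ref{ex}) on each of $h$ disjoint pairs of coordinates, and multiply the arrays. If $d$ is odd, use only the index $0$ in the remaining coordinate. The process $Z$ of the product is the product of the processes $Z$, so (\ref{box}) holds. Moreover
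\[
EY=1,\qquad P(Y>0)\le(4/(r+4))^h .
\]
The events $A_k=\{a_k>0\}$ show that (\ref{carl}) has the right order. H\"older's inequality gives $EY^m\ge P(Y>0)^{1-m}$, which is the lower bound in (b). $\Box$\bigskip

{\bf 5. A sharp version of Journ\'e's lemma.}\medskip

We now work with all dyadic rectangles of $\mathbb R^2$. For a dyadic interval $I$, let $I^{(q)}$ be its dyadic ancestor of length $2^q|I|$, $q=0,1,\dots$ For $Q=I\times J$ put $Q^{(q)}=I^{(q)}\times J^{(q)}$.

For a set $U$ of finite measure, let $U^+$ be the union of the dyadic rectangles $R$ with $|R\cap U|\ge|R|/2$. Doob's $L^2$ inequality, used in each variable, gives $|U^+|\le64|U|$. We keep the notation $\mu[U]$ of Remark 1.\medskip

{\bf Proposition 1.} {\it Let $|U|<\infty$, and let the weights $\mu_R\ge0$ satisfy
\begin{equation}
\mu[Q]\le\frac{|Q|}{\log(q+2)}\quad\hbox{whenever }q\ge0\hbox{ and }Q^{(q)}\subset U^{++}. \label{depth}
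\end{equation}
Then $\mu[U]\le2080\,|U|$.}\medskip

Journ\'e's argument gives such a conclusion when $1/\log(q+2)$ is replaced by a decreasing {\it summable} sequence. It applies the box bound only to maximal rectangles of $U$, whereas we also apply it to rectangles that reach outside $U$. The two successive enlargements are taken from Fefferman's proof, and the stopping sets below from Journ\'e's. We first treat depth in one direction.\medskip

{\bf Lemma 3.} {\it Let $|U|<\infty$, and let $\nu_R\ge0$ be weights carried by finitely many dyadic rectangles $R\subset U$. Suppose that
\[
\nu[I\times J]\le\frac{|I\times J|}{\log(q+2)}\quad\hbox{whenever }I^{(q)}\times J\subset U^+ .
\]
Then $\nu[U]\le32|U|$.}\medskip

Proof. For a dyadic rectangle $Q=I'\times J\subset U^+$, let its depth $q(Q)$ be the largest $q$ with $(I')^{(q)}\times J\subset U^+$. Put
\[
v_Q=\sum_{I\subset I'}\nu_{I\times J},\qquad V_i=\sum_{Q=I'\times J\subset U^+,\ |I'|=2^{-i}}\frac{v_Q}{|Q|}1_Q,\quad i\in\mathbb Z .
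\]
Only finitely many $v_Q$ are nonzero.

Let $\sigma(x,y)$ be the least integer $i$ for which the horizontal dyadic segment of length $2^{-i}$ through $(x,y)$ lies in $U$, up to a set of length zero. Put $U_i=\{\sigma=i\}$. These sets are disjoint and lie in $U$ up to null sets. Each $U_i$ is a union of horizontal dyadic segments of length $2^{-i}$. We estimate
\[
\Sigma=\sum_i\int_{U_i}V_i
\]
from both sides.

{\it From below.} Let $R=I\times J\subset U$, $|I|=2^{-i_0}$. Let $\hat I\supset I$ be the largest dyadic interval with $\hat I\times J\subset U^+$, and let $|\hat I|=2^{-i_1}$. Almost all horizontal sections of $U$ have finite length, so $-\infty<\sigma\le i_0$ almost everywhere on $R$. Thus the numbers $\rho_i=|R\cap U_i|/|R|$, $i\le i_0$, add up to $1$.

If $I'\supset I$ is dyadic and $|I'|\le2^{-i}$, then $U_i$ has the same density $\rho_i$ in $I'\times J$. By the maximality of $\hat I$, the density of $U$ in $\hat I^{(1)}\times J$ is less than $1/2$. Hence $\sum_{i<i_1}\rho_i<1/2$. The coefficient of $\nu_R$ in $\Sigma$ is $\sum_{i_1\le i\le i_0}\rho_i$, and therefore
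\begin{equation}
\Sigma\ge\nu[U]/2. \label{below}
\end{equation}

{\it From above.} For $Q=I'\times J\subset U^+$ with $|I'|=2^{-i}$, let $S_Q$ be the part of the sum $V_i$ that comes from rectangles contained in $Q$. The rectangles in $V_i$ that contain a given point are nested. So the terms with $S_Q\le8$ at that point add up to at most $8$, and
\begin{equation}
V_i\le8+\sum_Q\frac{v_Q}{|Q|}1_{\{S_Q>8\}}, \label{trunc}
\end{equation}
where $Q$ runs over the rectangles in $V_i$.

Regard $Q$ as a probability space, filtered by halving its vertical side. Then $S_Q$ is a sum of the type considered in Lemma 1. On an atom $Q'=I'\times J'$ the corresponding variable $z$ equals $\nu[Q']/|Q'|$. This is at most $B=1/\log(q(Q)+2)$, because $q(Q')\ge q(Q)$. By Lemma 1c),
\[
|\{S_Q>8\}|\le2e^{-4/B}|Q|=2(q(Q)+2)^{-4}|Q| .
\]

A given weight $\nu_{I\times J}$ enters $v_Q$ for the rectangles $Q=I'\times J$ with $I\subset I'\subset\hat I$. These have distinct depths. Integrating (\ref{trunc}) over $U_i$ and summing, we get
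\[
\Sigma\le8|U|+2\nu[U]\sum_{q\ge0}(q+2)^{-4}\le8|U|+\nu[U]/4 .
\]
Comparison with (\ref{below}) finishes the proof. $\Box$\medskip

Proof of Proposition 1. We may assume that $\mu$ is carried by finitely many rectangles $R=I\times J\subset U$. For each of them define $\hat I$ as above. Let $\hat J\supset J$ be the largest dyadic interval with $\hat I\times\hat J\subset U^{++}$. Write $\hat I=I^{(q_1)}$ and $\hat J=J^{(q_2)}$. Say that $R$ is of the first kind if $q_1\le q_2$, and of the second kind otherwise.

Let $\nu$ be the restriction of $\mu$ to rectangles of the first kind, and let $Q=I_0\times J_0$ satisfy $I_0^{(q)}\times J_0\subset U^+$. If $R=I\times J\subset Q$ is of the first kind, then $\hat I\supset I_0^{(q)}$, so $q_2\ge q_1\ge q$. Hence
\[
(I_0\times J)^{(q)}\subset\hat I\times\hat J\subset U^{++},
\]
and (\ref{depth}) applies to $I_0\times J$. The maximal rectangles among these $I_0\times J$ are disjoint subsets of $Q$. It follows that $\nu[Q]\le|Q|/\log(q+2)$. By Lemma 3, the rectangles of the first kind have total weight at most $32|U|$.

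Next, move the weight of each rectangle of the second kind to $\hat I\times J\subset U^+$, and call the resulting weights $\nu'$. Let $Q=I_0\times J_0$ satisfy $I_0\times J_0^{(q)}\subset U^{++}$. If $R$ is of the second kind and $\hat I\times J\subset Q$, then $\hat J\supset J_0^{(q)}$, so $q_1>q_2\ge q$. Hence $(I\times J_0)^{(q)}\subset U^{++}$, and $R\subset I\times J_0\subset Q$. Passing to maximal rectangles as before, we find $\nu'[Q]\le|Q|/\log(q+2)$.

Apply Lemma 3 to $\nu'$ and $U^+$, with the coordinates interchanged. The rectangles of the second kind have total weight at most $32|U^+|$. Altogether $\mu[U]\le32\cdot65\,|U|$. $\Box$\medskip

{\bf Remark 3.} Suppose Proposition 1 holds, with some constant, for a nonincreasing sequence $\zeta(q)$ in place of $1/\log(q+2)$. Take the weights $\mu$ of the example (\ref{ex}), of size $n$, and $U=\{Y>0\}$. If $\mu[Q]>0$ and $Q^{(q)}\subset U^{++}$, then $4^{q-n}\le64^2$, so $q\le n+6$. Hence $\zeta(n+6)\mu$ satisfies the hypothesis, and (\ref{ex}) forces $\zeta(q)=O(1/\log q)$. So the rate in (\ref{depth}) is the best possible.\bigskip

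{\bf 6. From Proposition 1 to the criterion for operators.}\medskip

Let $(\psi_I)$ be an orthonormal basis of $L^2(\mathbb R)$ of smooth, compactly supported real wavelets \cite{D}, indexed by dyadic intervals. Thus, for a constant $\kappa\ge1$, the function $\psi_I$ is supported in $\kappa I$, has integral zero, and satisfies $|\psi_I'|\le C|I|^{-3/2}$. Put $\psi_{I\times J}=\psi_I\otimes\psi_J$.

We use the Chang--Fefferman duality theorem \cite{CF} in its standard wavelet form (the dyadic form is due to Bernard \cite{B}). For $b\in L^2(\mathbb R^2)$,
\begin{equation}
\sup_{F\in L^2,\ \|F\|_{H^1}\le1}|\langle F,b\rangle|^2\asymp\sup_{0<|U|<\infty}\frac1{|U|}\sum_{R\subset U}|\langle b,\psi_R\rangle|^2 . \label{dual}
\end{equation}

Proof of Theorem 3. (a) Let $g$ have compact support and $|g|\le1$. It is enough to bound the right side of (\ref{dual}) for $b=T^*g$, uniformly in $g$.

Fix $U$, and let $\tilde U$ be the union of the rectangles $(2\kappa+1)Q$ over all dyadic $Q\subset U^{++}$. By the strong maximal theorem \cite{JMZ}, $|\tilde U|\le C|U|$. Put $g_1=g1_{\tilde U}$ and $g_2=g-g_1$. Then
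\[
\sum_R|\langle T^*g_1,\psi_R\rangle|^2\le\|T\|^2|\tilde U|\le C|U| .
\]

Let $\mu_R=|\langle T^*g_2,\psi_R\rangle|^2$, and suppose that $Q^{(q)}\subset U^{++}$. The function $g_2$ vanishes on $2^{q+1}\kappa Q$, since this rectangle lies in $(2\kappa+1)Q^{(q)}$. Any finite combination $\phi$ of the $\psi_R$, $R\subset Q$, with $\|\phi\|_2=|\kappa Q|^{-1/2}$ is a rectangle atom on $\kappa Q$. So (\ref{decay}) gives $|\langle T\phi,g_2\rangle|\le\omega(2^{q+1})$. Taking the supremum over $\phi$ and using (\ref{loglog}), we get
\[
\mu[Q]\le\kappa^2\omega(2^{q+1})^2|Q|\le\frac{C|Q|}{\log(q+2)} .
\]
Proposition 1 gives $\mu[U]\le C|U|$, and (a) follows.

(b) For $n=2^r$, $r\ge1$, take the weights $\mu$ of the example (\ref{ex}). They have total mass $1$ and are carried by rectangles in the unit square with sides at least $2^{-n}$. They satisfy $\mu[Q]\le|Q|$ for all dyadic $Q$. Put
\[
b=\sum_R\mu_R^{1/2}\psi_R,\qquad T_nF=\langle F,b\rangle\,1_{[0,1]^2}.
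\]
Then $T_n$ has norm $1$ on $L^2$. By (\ref{ex}) and (\ref{dual}), its norm from $H^1$ to $L^1$ is at least $c\sqrt{\log n}$.

Let $\phi$ be an atom on $R_0=I_0\times J_0$, and let $\ell$ be the length of the shorter side. We claim that
\begin{equation}
|\langle\phi,b\rangle|\le C\min(1,2^n\ell). \label{atom}
\end{equation}
Divide the dyadic intervals $I$ for which $\kappa I$ meets $I_0$ into groups. Group $0$ consists of those with $|I|\le|I_0|$, and group $i\ge1$ of those with $2^{i-1}|I_0|<|I|\le2^i|I_0|$. Let $P_i$ be the orthogonal projection onto the span of the wavelets of group $i$. Define $P'_j$ in the same way from $J_0$.

For $i\ge1$ the group has a bounded number of members. The bound on $\psi_I'$ then shows that $P_i$ has norm at most $C2^{-3i/2}$ on functions supported in $I_0$ with integral zero. For $i=0$ this is trivial. Taking tensor products,
\[
\|(P_i\otimes P'_j)\phi\|_2\le C2^{-3(i+j)/2}|R_0|^{-1/2}.
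\]
Group $i$ is covered by a bounded number of dyadic intervals of length comparable to $2^i|I_0|$, and similarly for $J_0$. So the box condition gives
\[
\|(P_i\otimes P'_j)b\|_2\le C2^{(i+j)/2}|R_0|^{1/2}.
\]
This projection is zero unless $2^i|I_0|\ge2^{-n}$ and $2^j|J_0|\ge2^{-n}$. Summing the products $C2^{-i-j}$ over such $i,j\ge0$ proves (\ref{atom}).

If $T_n\phi\ne0$, then $R_0$ meets $\kappa[0,1]^2$. In that case $\gamma R_0$ contains the unit square whenever $\gamma\ge2$ and $\gamma\ell\ge4\kappa$. Together with (\ref{atom}) this gives
\[
\int_{\mathbb R^2\setminus\gamma R_0}|T_n\phi|\le C\min(1,2^n/\gamma)\le C\,\frac{\omega(\gamma)}{\omega(2^n)} .
\]
The last step uses both monotonicity assumptions on $\omega$.

The bounded operators on $L^2$ that satisfy (\ref{decay}) up to a constant factor form a Banach space. Its norm is the sum of the operator norm and the least such factor, and completeness follows from Fatou's lemma. The operators $\omega(2^n)T_n$ form a bounded set in this space.

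Suppose that every operator in the space satisfies (\ref{h1}). Consider the continuous functionals $T\mapsto\langle TF,g\rangle$, where $F\in L^2$, $\|F\|_{H^1}\le1$, and $g$ has compact support with $|g|\le1$. They are pointwise bounded, hence uniformly bounded. Therefore $\omega(2^n)\sqrt{\log n}$ is bounded along $n=2^r$. Since $\omega$ is nonincreasing, this implies (\ref{loglog}), contrary to the assumption. $\Box$\bigskip

{\bf 7. Solved and open problems.}\medskip

Formula (\ref{law}) gives the exact values sought in Problem 2 of \cite{GS}, for complete submartingales with any number of parameters. The following questions are not settled here.\medskip

{\bf Problem 1.} For $d=2$, decide whether $\bar c_n(x^2)/\log n$ has a limit, and find it.\medskip

{\bf Problem 2.} Determine the dependence on $m$ in Theorem 2(b), uniformly in $n$.\medskip

{\bf Problem 3.} Find the order of the best constant in (\ref{carl}) when the $d\ge3$ directions have different horizons $n_1,\dots,n_d$.\medskip

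{\bf Problem 4.} Find the analogue of Proposition 1 for $d\ge3$. The notion of depth must change, since Fefferman's criterion in the form (\ref{decay}) fails for three parameters \cite{J2}.

\end{document}
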